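# Primal-dual methods with step sizes enlarged to the resolution limit for optimal control problems with both control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discretized optimal control problems with a linear partial differential equation (PDE) constraint and pointwise nonsmooth terms in both the control and the state. Control bounds, $L^1$ costs, penalized state constraints, and arbitrary control and observation regions may all be present at once. If $\alpha$ is the regularization parameter and $\gamma$ the penalty parameter, the primal-dual method needs on the order of $\sqrt{\gamma/\alpha}$ PDE solves. We construct a nested primal-dual method whose step sizes are limited only by the difference between two discretizations of the PDE, and which evaluates the nonsmooth terms through local surrogates. For every $\delta>0$, it solves parabolic and elliptic problems with $n$ unknowns and mesh size $h$ to any accuracy $n^{-c}$ in
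$$O\big(n^{1+\delta}(1+h^2\sqrt{\gamma/\alpha})\big)$$
operations, with no assumption on the active sets. The cost is thus almost linear whenever $\alpha/\gamma\ge h^4$. In particular, elliptic problems with hard bounds on both the control and the state are solved to the order of the classical discretization error in almost linear time. The exponent $4$ cannot be increased unless batches of dense linear programs can be solved in almost linear time. The method also covers the wave equation.

## 1. Introduction

In many applications of optimal control with PDE constraints, the actuator is limited and the state must stay in a safe range. Often the control should also be sparse, and the state is observed in only part of the domain. A long-standing aim is to solve such a problem at roughly the cost of simulating the PDE. The obstacle is that the active sets of the control and of the state are unknown and may be irregular, and they interact more strongly as the regularization is reduced.

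We study the discretized problem
$$\min_{u,y\in\mathbb R^n}\ F(y)+G(u):=\sum_{i=1}^n w_if_i(y_i)+\sum_{i=1}^n w_ig_i(u_i)\qquad\text{s.t. } y=Su.\tag{1.1}$$
Here $S$ is the discrete solution operator of a linear PDE, and the quadrature weights $w_i>0$ define the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$. Each $g_i:\mathbb R\to(-\infty,+\infty]$ is proper, closed and $\alpha$-strongly convex. Each $f_i$ is convex with a $\gamma$-Lipschitz derivative. These functions are piecewise quadratic and may vary arbitrarily from node to node. For instance, $g_i$ can contain bounds and an $L^1$ term, or force $u_i=0$ outside a control region. The function $f_i$ can be a tracking term, zero outside an observation region, plus a Moreau–Yosida penalty for state bounds.

Throughout, $c$ is an arbitrary fixed constant. The functions have at most $c$ pieces. Their coefficients and breakpoints, as well as $\alpha^{\pm1},\gamma^{\pm1},w_i^{\pm1}$, are bounded in modulus by $n^c$. We count arithmetic operations, comparisons and elementary functions on real numbers.

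### 1.1. State-of-the-art

Semismooth Newton methods [9] and interior point methods are the standard high-accuracy solvers for (1.1). Their linear systems have been studied extensively; see [19, 20, 21], and [18] for recent work on variational inequalities. The available estimates depend on the parameters or the active sets, or concern a single linear system. Multilevel methods that exploit the smoothing property of $S$ [5, 7] need a coarsest mesh that is fine enough for the given regularization. In [12], optimal complexity is obtained by tying the regularization to the mesh size, and bounds are treated by an outer Newton iteration.

Worst-case bounds for the whole computation come from robust interior point methods [2]. For linear programs with the sparsity of a mesh, the algorithm of [4] needs about $n^{3/2}$ operations in two dimensions and $n^{11/6}$ in three. To our knowledge, no almost linear bound is known when both the control and the state are constrained.

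Song, Yuan and Yue [22] avoid Newton systems by using the primal-dual method of [1]. They accelerate it in two ways: by enlarging the step sizes beyond the bound of [8], and by replacing the PDE solves with learned surrogates. Related learned solvers are developed in [23]. We ask how far these two ideas can reduce the total cost if the solution is still to be computed accurately.

### 1.2. Vanilla application of the primal-dual method

For (1.1), the method of [1] reads
$$u^{k+1}=\operatorname{prox}_{rG}(u^k-rS^*p^k),\qquad p^{k+1}=\operatorname{prox}_{sF^*}\big(p^k+sS(2u^{k+1}-u^k)\big).\tag{1.2}$$
With suitable step sizes it gains one digit in $O(1+\|S\|\sqrt{\gamma/\alpha})$ iterations. For quadratic tracking, convergence is proved in [22] whenever $rs\|S\|^2<(4+2\alpha r)/3$.

No choice of constant step sizes improves the order. Take $f_i(y)=y^2/2$ and $g_i(u)=\alpha u^2/2$. On a mode with singular value $\varsigma$, the iteration (1.2) has the characteristic polynomial
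$$q(\zeta)=((1+\alpha r)\zeta-1)((1+s)\zeta-1)+rs\varsigma^2(2\zeta-1).$$
Convergence requires $q(-1)>0$ for $\varsigma=\|S\|$, and hence $3rs\|S\|^2<4(1+\alpha r)(1+s)$. Since $q(1)=rs(\alpha+\varsigma^2)$, some root lies within $2\sqrt{\alpha+\varsigma^2}/\|S\|$ of $1$. For the Poisson equation with $\alpha=h^4$, this means on the order of $h^{-2}$ iterations, or $n^2$ operations in two dimensions.

### 1.3. Enlarging step sizes to the resolution limit

We treat a coarse approximation $S'$ of $S$ implicitly. The step size condition then becomes
$$rs\,\|S-S'\|^2\le\tfrac14.\tag{1.3}$$
The implicit subproblem is solved by the same method on coarser meshes. We shall show (Theorem 3.3) that the total cost is
$$O\big(n^{1+\delta}(1+\sigma\sqrt{\gamma/\alpha})\big)\qquad\text{for every }\delta>0.\tag{1.4}$$
Thus $\|S\|$ is replaced by the *resolution* $\sigma$ of the discretization. It is $O(h^2)$ for parabolic and elliptic equations and $O(h)$ for the wave equation. For elliptic problems with hard control and state bounds, fixed $\alpha$ and a Slater point, we obtain the control to accuracy $h^{2-d/2}$ in $O(n^{1+\delta})$ operations (Corollary 4.2).

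The threshold in (1.4) belongs to the problem. Suppose that the Poisson problem could be solved in almost linear time for $\alpha/\gamma=h^{4+\eta}$, with some $\eta>0$. Then batches of dense linear programs could be solved in time almost linear in their input size (Theorem 6.2).

### 1.4. Accelerating with local surrogates

Coarse operators alone do not give (1.4). They save fine PDE solves, but the nonsmooth terms still live on all $n$ nodes, and the recursion makes about $\sqrt{\gamma/\alpha}$ innermost steps. We therefore build surrogates for the nonsmooth terms. After barrier smoothing, all nodes in a coarse cell are condensed into one convex function of a few variables. A polynomial is fitted to this function and used wherever it is provably accurate.

The main estimate is that an energy, which bounds the number of surrogates that fail in a step, decreases from level to level as fast as the number of steps increases. This holds because the outer variables are moved gradually while the inner iteration runs.

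Several ingredients are known. The iteration on one level is Douglas–Rachford splitting [13], whose linear convergence in our situation is shown in [15]. Evaluating different terms at different rates is the idea of multigrid and of gradient sliding [11]. We use self-concordance [16], and the lazy updates are inspired by [2, 4]. The reduction in Section 6 is in the spirit of [10].

### 1.5. Organization

Section 2 analyzes the nested method. Section 3 implements it with surrogates and proves (1.4). Section 4 treats parabolic and elliptic problems, and Section 5 the wave equation. Section 6 shows that the threshold is sharp. Section 7 gives conclusions and perspectives.

## 2. Convergence analysis of the nested primal-dual method

### 2.1. Preliminary

Constants $C$ may depend on $c$, $\delta$ and the constant $C_0$ below. The notation $\tilde O$ hides a factor $(\log n)^C$. The PDE enters only through the following property.

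**Definition 2.1.** The operator $S$ has a *hierarchy of resolution* $\sigma\le n^c$ if the following are given.

- **(H1)** Partitions $\mathcal P_0,\dots,\mathcal P_L$ of the nodes into cells. The cells of $\mathcal P_0$ are single nodes, each cell of $\mathcal P_{l+1}$ is a union of at most $C_0$ cells of $\mathcal P_l$, and $|\mathcal P_l|\le C_0n4^{-l}$.
- **(H2)** Spaces $\mathbb R^n=X_0\supset\dots\supset X_L$ with $X_l=\bigoplus_{Q\in\mathcal P_l}X_Q$. Each $X_Q$ is supported in $Q$, has dimension at most $C_0$, and has an orthonormal basis expressed in those of its subcells.
- **(H3)** Operators $S_l=P_lS_lP_l$, where $P_l$ is the orthogonal projection onto $X_l$, such that $S_0=S$, $S_L=0$ and $\|S-S_l\|\le\sigma4^l$. For each fixed $a$, the operators $S_l$ and $S_l^*$ can be applied on $X_l$ with operator-norm error $n^{-a}$ in $\tilde O(n4^{-l})$ operations.

The optimality conditions of (1.1) are $u=\nabla G^*(-S^*p)$ and $p=\nabla F(Su)$. Put $z=(\sqrt\alpha\,u,\,p/\sqrt\gamma)$ and $\Psi(\pi_1,\pi_2)=G^*(\sqrt\alpha\,\pi_1)+F(\pi_2/\sqrt\gamma)$. The conditions become
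$$z=\nabla\Psi(\pi),\qquad \pi+A_0z=0,\qquad A_l:=\sqrt{\gamma/\alpha}\begin{pmatrix}0&S_l^*\\-S_l&0\end{pmatrix}.\tag{2.1}$$
The operators $A_l$ are skew-adjoint. In orthonormal coordinates, $\nabla\Psi$ acts on each coordinate by a nondecreasing, $1$-Lipschitz, piecewise affine function $\phi$.

We work with a class of problems that is closed under the recursion. A *tracking problem* on level $l$ with parameters $(\lambda,N)$ is given by a function
$$\psi(\pi,\theta)=\sum_{Q\in\mathcal P_l}\psi_Q(\pi_Q,\theta),\qquad \pi\in X_l^2,\quad\theta\in[0,1],$$
with smooth, jointly convex *cell functions* $\psi_Q$, such that
$$\nabla_\pi^2\psi\preceq\lambda^{-1}I,\qquad\partial_\theta^2\psi\le N.\tag{2.2}$$
We are given the solution of
$$z=\nabla_\pi\psi(\pi,\theta),\qquad\pi+A_lz=0\tag{2.3}$$
for $\theta=0$, and must find it for $\theta=1$. The solution exists and is unique, because (2.3) is a strongly monotone inclusion for $z$. We call $N$ the energy.

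**Lemma 2.2.** *Let $x=(\pi,\theta)$ and $\tilde x$ be two points, and let $\Delta$ denote differences of the corresponding quantities, with $z=\nabla_\pi\psi$. Then $e^2:=(\Delta\nabla\psi,\Delta x)$ satisfies*
$$\lambda\|\Delta z\|^2\le e^2\le2(\Delta\pi,\Delta z)+N(\Delta\theta)^2.\tag{2.4}$$

*Proof.* Let $H\succeq0$ be the average of $\nabla^2\psi$ over the segment, so that $e^2=H[\Delta x,\Delta x]$. The Cauchy–Schwarz inequality gives $(\Delta z,\xi)=H[\Delta x,(\xi,0)]\le e\|\xi\|/\sqrt\lambda$ for every $\xi$. It also gives
$$e^2-(\Delta\pi,\Delta z)=H[\Delta x,(0,\Delta\theta)]\le\tfrac12e^2+\tfrac12N(\Delta\theta)^2.\qquad\square$$

### 2.2. Reformulation as tracking problems

**Lemma 2.3.** *For any fixed $a$, the system (2.1) can be solved to accuracy $n^{-a}$ by $O(\log n)$ consecutive tracking problems on level $0$, with $\lambda^{-1}=O(1)$ and $N=O(n)$.*

*Proof.* Let $(\pi^*,z^*)$ solve (2.1). Since $\nabla\Psi$ is firmly nonexpansive and $A_0$ is skew-adjoint,
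$$\|z^*-\nabla\Psi(0)\|\le\|A_0\nabla\Psi(0)\|.$$
Thus $\|\pi^*\|$ has a known polynomial bound, and we may make each $\phi$ constant beyond that bound. Then $\phi$ is a constant plus $O(1)$ terms of the form $w\mapsto\operatorname{proj}_{[\zeta_1,\zeta_2]}(bw)$, with $0<b\le1$ and finite endpoints.

The same argument shows that a uniform perturbation $\epsilon$ of $\nabla\Psi$ moves $z^*$ by at most $(1+\|A_0\|)\epsilon$. Hence terms whose range is shorter than a suitable power of $1/n$ can be replaced by constants.

Replace each remaining term by $\partial_w\chi(w,\mu)$, where
$$\chi(w,\mu)=\max_{\zeta_1<\zeta<\zeta_2}\Big\{w\zeta-\frac{\zeta^2}{2b}+\mu\log(\zeta-\zeta_1)+\mu\log(\zeta_2-\zeta)\Big\}.\tag{2.5}$$
This defines a function $\Psi_\mu$ and a solution $(\pi_\mu,z_\mu)$ of the corresponding system (2.1). Let $\zeta=\partial_w\chi(w,\mu)$, and let $\zeta^*$ be the value of the original term at $w^*$. The two optimality conditions give
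$$(\zeta-\zeta^*)^2\le(w-w^*)(\zeta-\zeta^*)+2\mu.$$
Summing over all terms and using $(\pi_\mu-\pi^*,z_\mu-z^*)=0$, we obtain $\|z_\mu-z^*\|^2\le Cn\mu$.

The identity $\mu\log x=\min_{s>0}\{sx-\mu+\mu\log(\mu/s)\}$ and convex duality yield
$$\chi(w,\mu)=\min_{s_1,s_2>0}\Big\{\frac b2(w+s_1-s_2)^2-\zeta_1s_1+\zeta_2s_2+\mu\log\frac{\mu}{s_1}+\mu\log\frac{\mu}{s_2}-2\mu\Big\}.\tag{2.6}$$
So $\chi$ is jointly convex. Holding $s_1,s_2$ fixed shows that $\partial_w^2\chi\le1$ and $\partial_\mu^2\chi\le2/\mu$. To pass from $\mu$ to $\mu/2$, take
$$\psi(\pi,\theta)=\mu^{-1}\Psi_{t\mu}(\sqrt\mu\,\pi)+\sum t^2,\qquad t=1-\theta/2,\tag{2.7}$$
where one term $t^2$ is attached to each logarithm. This is a tracking problem with the stated parameters, and its solutions are $\pi_{t\mu}/\sqrt\mu$.

To start, note that $z^\circ=\nabla\Psi_\mu(0)$ is polynomially bounded, independently of $\mu$. For polynomially large $\mu$, the function
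$$\mu^{-1}\Psi_\mu\big(\sqrt\mu\,\pi+(1-\theta)A_0z^\circ\big)$$
therefore has energy at most $n$. Its solution is $-A_0z^\circ/\sqrt\mu$ at $\theta=0$ and $\pi_\mu/\sqrt\mu$ at $\theta=1$. After this first problem, $O(\log n)$ halvings of $\mu$ suffice. $\square$

### 2.3. Convergence

Consider a tracking problem on level $l$ with parameters $(\lambda,N)$, and a coarser level $l'$. Write $A=A_l$ and $A'=A_{l'}$. Choose $\lambda'\ge\max\{\lambda,2\|A-A'\|\}$, and put
$$R=\lambda'/\lambda,\qquad E=(A-A')/\lambda',\qquad\theta_k=\min\{k/R,1\}.$$
Given $v^k$, we determine $(\pi^k,z^k)$ and then $v^{k+1}$ by
$$z^k=\nabla_\pi\psi(\pi^k,\theta_k),\qquad\pi^k+A'z^k+\lambda'z^k=v^k,\tag{2.8}$$
$$v^{k+1}=v^k-(I+E)^{-1}(\pi^k+Az^k).\tag{2.9}$$
The pair $(\pi^0,z^0)$ is the given solution for $\theta=0$, and (2.8) defines $v^0$. In the original variables, the step sizes are $r=1/(\alpha\lambda')$ and $s=\gamma/\lambda'$. The requirement $\|E\|\le1/2$ is therefore (1.3).

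We write $D_f(x,\tilde x)=f(x)-f(\tilde x)-(\nabla f(\tilde x),x-\tilde x)$ for the Bregman distance.

**Lemma 2.4.** *The iterates $x^k=(\pi^k,\theta_k)$ satisfy*
$$\|v^{k+1}-v^k\|^2\le3\lambda N,\qquad D_\psi(x^k,x^0)\le18N.$$
*For fixed $\theta$, the map $v^k\mapsto v^{k+1}$ is a contraction with factor $(1-\frac1{3R})^{1/2}$, and its fixed point gives the solution of (2.3).*

*Proof.* Let $d=(I+E)^{-1}(\pi+Az)$. By (2.8), $v=(I+E)d+\lambda'(I-E)z$. For two inputs $(v,\theta)$, skew-adjointness gives
$$(\Delta v,\Delta d)=\|\Delta d\|^2+\lambda'(\Delta z,\Delta\pi).$$
Together with (2.4), this implies
$$\|\Delta v-\Delta d\|^2\le\|\Delta v\|^2-\|\Delta d\|^2-\lambda\lambda'\|\Delta z\|^2+\lambda'N(\Delta\theta)^2.$$
Since $\|I\pm E\|^2\le5/4$, we also have
$$\|\Delta v\|^2\le\tfrac52\big(\|\Delta d\|^2+\lambda'^2\|\Delta z\|^2\big)\le3R\big(\|\Delta d\|^2+\lambda\lambda'\|\Delta z\|^2\big).$$
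Hence
$$\|\Delta(v-d)\|^2\le\Big(1-\frac1{3R}\Big)\|\Delta v\|^2+\lambda'N(\Delta\theta)^2.\tag{2.10}$$
For $\Delta\theta=0$ this is the contraction property, and $d=0$ is equivalent to (2.3).

Apply (2.10) to consecutive iterates. We have $v^1=v^0$, and the last term is at most $\lambda N/R$. The first bound follows by induction.

That bound and (2.9) give $\|\pi^k+Az^k\|^2\le4\lambda N$. Now apply Lemma 2.2 to $x^k$ and $x^0$. Since $\pi^0+Az^0=0$,
$$e^2\le2(\pi^k+Az^k,\Delta z)+N\le4\sqrt N\,e+N.$$
Therefore $D_\psi(x^k,x^0)\le e^2\le18N$. $\square$

It remains to solve (2.8). Define the Moreau envelope
$$\hat\psi(v,\theta)=\min_\pi\Big\{\psi(\pi,\theta)+\frac1{2\lambda'}\|\pi-v\|^2\Big\}=\sum_{Q\in\mathcal P_l}\hat\psi_Q(v_Q,\theta).\tag{2.11}$$

**Lemma 2.5.** *Passing from the solution of (2.8) for $k$ to that for $k+1$ is a tracking problem on level $l'$ with parameters $(\lambda',4N/R)$.*

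*Proof.* For $\pi'\in X_{l'}^2$, set
$$\psi'(\pi',\theta)=\hat\psi\big(v^k+\theta(v^{k+1}-v^k)+\pi',\ \theta_k+\theta(\theta_{k+1}-\theta_k)\big).\tag{2.12}$$
By (H2), this is a sum of convex functions over the cells of $\mathcal P_{l'}$.

The gradient $z$ of $\hat\psi$ at $v+\pi'$ and the minimizer $\pi$ in (2.11) satisfy $z=\nabla_\pi\psi$ and $\pi+\lambda'z=v+\pi'$. The gradient of $\psi'$ in $\pi'$ is the projection of $z$ onto $X_{l'}^2$. So (2.3) for $\psi'$ says $\pi'=-A'z$, which is (2.8).

Holding $\pi$ fixed in (2.11) bounds the second derivative of $\hat\psi$ in a direction $(\xi,\vartheta)$ by $\|\xi\|^2/\lambda'+N\vartheta^2$. Thus $\nabla_{\pi'}^2\psi'\preceq I/\lambda'$, and Lemma 2.4 gives
$$\partial_\theta^2\psi'\le3\lambda N/\lambda'+N/R^2\le4N/R.\qquad\square$$

A problem of energy $N$ is therefore reduced to $O(R\log n)$ problems of energy $4N/R$. The total energy grows only by a logarithmic factor.

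## 3. Implementation with local surrogates

Fix a power of four $K=4^\ell$ with
$$K\asymp n^{\delta/(c_1+4)},\qquad c_1=\log_4C_0.$$
Depth $j$ of the recursion uses the level $\min\{j\ell,L\}$. Since $4^L\le C_0n$, level $L$ is reached at a depth $J=O(1/\delta)$. There $A_L=0$, so the solution is $\pi=0$. We may assume that $n$ is large.

### 3.1. Regularity of the cell functions

For a smooth convex function $f$, let $\|\xi\|_x=(\nabla^2f(x)\xi,\xi)^{1/2}$. We call $f$ *regular* if it is self-concordant of every order:
$$|\nabla^mf(x)[\xi,\dots,\xi]|\le C_m\|\xi\|_x^m\qquad(m\ge3).\tag{3.1}$$
By polarization, the corresponding multilinear bounds also hold.

**Lemma 3.1.** *All cell functions and their envelopes are regular, with constants that depend only on $m$ and $J$.*

*Proof.* Convex quadratics are regular. Affine substitutions preserve (3.1). So do sums of any length, with the same constants, because $\sum a_i^{m/2}\le(\sum a_i)^{m/2}$.

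Next let $f(x)=\min_y\Phi(x,y)$, where $\Phi$ is regular, $\nabla_y^2\Phi\succ0$, and the minimizer $y(x)$ is interior. Put $\zeta(t)=(x+t\xi,y(x+t\xi))$, and use the Hessian seminorm of $\Phi$. For $m\ge2$, the derivative $\zeta^{(m)}$ has only a $y$-component, so $\nabla\Phi[\zeta^{(m)}]=0$. In particular, $\|\zeta'\|=\|\xi\|_x$.

Differentiate $\nabla_y\Phi(\zeta(t))=0$ exactly $m$ times and test with $\zeta^{(m)}$. This expresses $\|\zeta^{(m)}\|^2$ as a combination of terms
$$\nabla^{p+1}\Phi[\zeta^{(m_1)},\dots,\zeta^{(m_p)},\zeta^{(m)}],\qquad p\ge2,\quad m_1+\dots+m_p=m.$$
By induction, $\|\zeta^{(m)}\|\le C_m'\|\zeta'\|^m$. The chain rule for $\Phi(\zeta(t))$ now gives (3.1) for $f$, with constants depending only on those of $\Phi$.

Finally, consider $t\log(t/s)+t^2$ for $t\in[1/2,1]$ and $s>0$. Its Hessian form is $t(\dot t/t-\dot s/s)^2+2\dot t^2$, which is comparable to $\dot t^2+\dot s^2/s^2$. Its $m$-th derivative is $O((|\dot t|+|\dot s|/s)^m)$. So it is regular, and (2.6)–(2.7) show that the level-$0$ functions are regular. All other functions arise from these by at most $J$ applications of (2.11)–(2.12). $\square$

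We use three consequences. Let $t=\|x-\bar x\|_{\bar x}$. There is a constant $t_0>0$ such that the following hold.

- **(R1)** If $t\le t_0$, the seminorms at $x$ and $\bar x$ differ by at most a factor $2$. Moreover $D_f(x,\bar x)\le2t^2$, and the Taylor polynomial of degree $p$ at $\bar x$ has error $O(t^{p+1})$ at $x$.
- **(R2)** For every $x$, $D_f(x,\bar x)\ge\frac18t\min\{t,t_0\}$.
- **(R3)** If $\|x^0-\bar x\|_{\bar x}\le\rho\le t_0$, then $D_f(x,x^0)+\rho^2$ and $D_f(x,\bar x)+\rho^2$ are comparable, uniformly in $x$.

Property (R1) follows by integrating (3.1) along the segment, and (R2) follows from (R1) and convexity. For (R3), the two distances differ by
$$D_f(x^0,\bar x)+(\nabla f(x^0)-\nabla f(\bar x),x-x^0),$$
whose modulus is at most $2\rho^2+4\rho\|x-x^0\|_{\bar x}$. It remains to use $\rho t\le\rho^2+8D_f$, which (R2) gives at either base point.

### 3.2. Construction and evaluation of the surrogates

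A cell function is described by a tree of height at most $2J$. The leaves are level-$0$ functions, evaluated in $O(1)$ operations by solving cubic equations for (2.5). An *envelope vertex* has one child, as in (2.11). A *sum vertex* has at most $K^{c_1}$ children, as in (2.12).

An argument $x$ at the root determines an argument $x_\nu$ at every vertex $\nu$. At an envelope vertex, the child receives the minimizer. For two root arguments $x$ and $x^0$, write $D_\nu=D_{f_\nu}(x_\nu,x_\nu^0)$. Then
$$\sum_{\nu'\text{ child of }\nu}D_{\nu'}\le D_\nu.\tag{3.2}$$
For a sum this is an equality. For an envelope, $D_\nu$ equals the Bregman distance of the joint objective in (2.11) between the two minimizing points, because its $\pi$-gradient vanishes there.

The *surrogate* of a vertex is the Taylor polynomial of $f_\nu$ at an anchor $\bar x_\nu$. The surrogates are *$\rho$-centered at $x^0$* if $\|x_\nu^0-\bar x_\nu\|_{\bar x_\nu}\le\rho$ for all $\nu$. We always have $1/K\le\rho\le C/K$.

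To evaluate $f_\nu(x)$, we test whether
$$\|x-\bar x_\nu\|_{\bar x_\nu}\le2\rho.\tag{3.3}$$
If so, we use the surrogate. Otherwise we evaluate $f_\nu$ from its children, or directly if it is a leaf. A surrogate is fitted by interpolating $O(1)$ values, obtained in the second way, on a small grid near the anchor.

**Accuracy.** Call an error *negligible* if it can be made smaller than any prescribed power of $1/n$ by changing only constants. Since $K$ is a power of $n$, (R1) makes the Taylor error under (3.3) negligible for a constant degree.

All arguments and first derivatives are polynomially bounded. So are the Hessians, by (2.2) and (2.11), and the higher derivatives, by (3.1). The objective in (2.11) is $1/\lambda'$-strongly convex. Hence values with error $n^{-a}$ yield Taylor coefficients and minimizers with error $n^{C-a/C}$.

A surrogate is never fitted to an older surrogate of the same vertex. Errors therefore travel only upward, through at most $2J$ vertices. The accuracies and degrees can be fixed successively from the root to the leaves. Negligible errors in the tests affect only the constants below.

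**Lemma 3.2.** *Let $f$ be the function at the root of such a tree, with surrogates $\rho$-centered at $x^0$. Put $W=K^{c_1+2}$. The following can be done with negligible error.*

*(a) Evaluate $f(x)$, in $O(1)+\tilde O(W)D_f(x,x^0)$ operations.*

*(b) Evaluate the envelope $\hat f(v,\theta)$ and its minimizer $x=(\pi,\theta)$, in $\tilde O(W)(\rho^2+D_f(x,x^0))$ operations.*

*(c) Make the surrogates $C\rho$-centered at $x$, in $O(1)+\tilde O(W)D_f(x,x^0)$ operations.*

*Proof.* We first show that (a) for $f$ implies (b) for $f$. Let $\bar x$ be the anchor of the root and $\mathcal D=D_f(\cdot,\bar x)$. Fix $\beta\ge\rho^2$. By (a) and (R3), an evaluation at a point with $\mathcal D\le3\beta$ takes $\tilde O(W)\beta$ operations. By stopping at this limit, we can decide whether $\mathcal D\le2\beta$ at any point. If so, we also obtain the value and the gradient.

Minimize the objective in (2.11) by the ellipsoid method [6], starting from a polynomially large ball. At a query $x'$ with $\mathcal D(x')\le2\beta$, cut with the gradient of the objective. At any other query, $O(\log n)$ bisections of the segment $[\bar x,x']$ give a point $x''$ with $\beta\le\mathcal D(x'')\le2\beta$. Convexity gives
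$$(\nabla\mathcal D(x''),y-x')\le(\nabla\mathcal D(x''),y-x'')\le\mathcal D(y)-\beta.$$
So $\nabla\mathcal D(x'')$ defines a cut that retains every $y$ with $\mathcal D(y)\le3\beta/4$, even with negligible errors.

Suppose that $\beta\ge2\mathcal D(x)$ at the true minimizer $x$. Then these cuts retain a ball of inverse polynomial radius around it. The dimension is bounded, so after $O(\log n)$ steps the ellipsoid is too small to contain all nearly optimal points of this ball. One of them must have been removed by an objective cut, and that query is nearly optimal.

Try $\beta=\rho^2,2\rho^2,\dots$ until the best query satisfies $\pi+\lambda'\nabla_\pi f=v$ with negligible error. By (R3), the total cost is as in (b).

We now prove (a) by induction on the height. It is clear for a leaf, and whenever (3.3) holds. If (3.3) fails, then $\|x-x^0\|_{\bar x}>\rho$, and (R1)–(R2) give
$$D_f(x,x^0)\ge\rho^2/C.\tag{3.4}$$
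At a sum vertex, induction and (3.2) bound the cost by $O(K^{c_1})+\tilde O(W)D_f(x,x^0)$. At an envelope vertex, (b) for the child and (3.2) bound it by $\tilde O(W)(\rho^2+D_f(x,x^0))$. In both cases (3.4) absorbs the first term. Each of the $2J$ induction steps costs only a polylogarithmic factor.

For (c), traverse the tree from the root. Stop at a vertex if its new argument satisfies (3.3). Otherwise refit its surrogate at the new argument, compute the arguments of its children, and continue with them. By (a), (b) and (3.4), refitting a vertex $\nu$ costs $\tilde O(W)D_\nu$. By (3.2), these distances sum to at most $D_f(x,x^0)$ on each layer of the tree.

Where the traversal stops, $D_\nu\le C\rho^2$ by (R1). The same bound holds for all descendants by (3.2). By (R1)–(R2), their new arguments are within $C\rho$ of their anchors. $\square$

### 3.3. Complexity

**Theorem 3.3.** *Let $S$ have a hierarchy of resolution $\sigma$, and fix $\delta>0$. A deterministic algorithm computes a control $u$ with $G(u)<\infty$ and $\|u-u^*\|\le n^{-c}$, where $u^*$ solves (1.1), in*
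$$O\big(n^{1+\delta}(1+\sigma\sqrt{\gamma/\alpha})\big)$$
*operations. The constant depends only on $\delta$, $c$ and the constants of the hierarchy.*

*Proof.* Put $\kappa=\sigma\sqrt{\gamma/\alpha}$. We solve the problems of Lemma 2.3, whose parameters are a constant $\lambda_0\le1$ and $N_0=O(n)$. For $j\ge1$, set
$$\lambda_j=4(1+\kappa)K^j,\qquad N_j=(5/K)^jN_0.$$
By (H3), the operators at depths $j$ and $j+1$ differ by at most $2\kappa K^{j+1}\le\lambda_{j+1}/2$. The ratios $R_j=\lambda_{j+1}/\lambda_j$ satisfy $K\le R_0\le C(1+\kappa)K$, and $R_j=K$ for $j\ge1$. By Lemma 2.5, the problems at depth $j$ have parameters $(\lambda_j,N_j)$.

*The algorithm.* A call at depth $j<J$ receives its starting point $x^0$ and surrogates that are $\rho_j$-centered there. Here $\rho_0=1/K$ and $\rho_{j+1}=C\rho_j$. The call computes $z^0$, $v^0$ and the inner solution $\pi'=-A'z^0$. It then makes $O(R_j\log n)$ steps of the following form.

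1. From $v^k$ and $\pi'$, compute $(\pi^k,z^k)$ cell by cell, using Lemma 3.2(b).
2. Compute $v^{k+1}$ by (2.9), using $O(\log n)$ terms of the Neumann series.
3. Center the surrogates at $x^k$ by Lemma 3.2(c). Fit surrogates for the new envelope and sum vertices of (2.12) at their current arguments.
4. Solve the tracking problem (2.12) by a call at depth $j+1$, which gives the next $\pi'$.
5. Undo the changes made in step 3.

*Errors.* By Lemma 2.4, an error in the starting point decays geometrically, and the errors committed in the steps add up to at most $6R_j$ times their size. The other iterates depend on $v^k$ with polynomial Lipschitz constants. So a call whose input has error $n^{-a_j}$ returns its output with error $n^{-a_j}/2$, provided that the inner calls and evaluations have error $n^{-a_{j+1}}$ with $a_{j+1}$ large enough. We fix $a_0,\dots,a_J$ in this order. The bounds of Lemmas 2.4 and 2.5 persist with slightly larger constants, which is why $N_j$ contains $5$ in place of $4$.

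*Cost.* Because of step 5, each step begins with surrogates centered at $x^0$. Lemma 2.4 gives $\sum_QD_{\psi_Q}(x_Q^k,x_Q^0)=O(N_j)$. There are $O(nK^{-j})$ cells, and $N_j=O(nK^{-j})$. By Lemma 3.2 and (H3), one step costs $\tilde O(WnK^{-j})$ operations, apart from its inner call.

In total, $\tilde O(R_0K^j)$ steps are made at depth $j$. Each depth therefore costs
$$\tilde O(R_0Wn)=\tilde O\big((1+\kappa)nK^{c_1+3}\big)=O\big((1+\kappa)n^{1+\delta}\big).$$
There are $O(1)$ depths. Finally, we recover $u$ from $z$ and project it onto the domain of $G$. $\square$

## 4. Parabolic and elliptic optimal control problems

### 4.1. The hierarchy

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a convex polytope. Consider
$$\partial_ty-\Delta y=u\ \text{ in }\Omega\times(0,T),\quad y(0)=0,\qquad\text{or}\qquad-\Delta y=u\ \text{ in }\Omega,$$
with homogeneous Dirichlet conditions. Other source terms and initial values only shift the functions $f_i$.

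We use piecewise linear elements with mass lumping, on a mesh obtained by $L$ uniform refinements of a fixed triangulation. For time we use the backward Euler method with any step size $\tau$.

**Lemma 4.1.** *Both discrete solution operators have hierarchies of resolution $\sigma=Ch^2$.*

*Proof.* Assign each interior node to one fine simplex that contains it. For $l\ge1$, a cell consists of the nodes at one time step that are assigned to descendants of one simplex of size $2^lh$. Let $X_Q$ consist of the restrictions of affine functions to $Q$. Since $d\ge2$, conditions (H1) and (H2) hold.

Let $V_l$ be the finite element space with mesh size $2^lh$. Define $T_lu\in V_l$ by
$$\int_\Omega\nabla T_lu\cdot\nabla v\,dx=(u,v)\qquad\text{for all }v\in V_l,$$
with the lumped inner product of the finest mesh. Then $T_l=P_lT_lP_l$ is self-adjoint and positive semidefinite.

On $V_0$, the right-hand side is represented by an $L^2$ function of norm at most $C\|u\|$. The Aubin–Nitsche estimate therefore gives $\|T_0-T_l\|\le C4^lh^2$. In the elliptic case, take $S_l=T_l$ for $l<L$.

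In the parabolic case, let $\partial$ be the backward difference in time, and take $S_l=(I+\partial T_l)^{-1}T_l$. The operator $\partial$ is monotone and commutes with every $T_l$. Hence $\|(I+\partial T_l)^{-1}\|\le1$, and the identity
$$S_0-S_l=(I+\partial T_l)^{-1}(T_0-T_l)(I+\partial T_0)^{-1}$$
gives the same bound. In both cases $S_L=0$ is admissible, because $4^Lh^2\asymp1$.

Applying $S_l$ or $S_l^*$ requires one Poisson solve in $V_l$, or one reaction–diffusion solve per time step. With multigrid as a preconditioner, $O(\log n)$ iterations give the accuracy in (H3), uniformly in $h$ and $\tau$ [7, 17]. $\square$

Theorem 3.3 thus gives almost linear cost whenever $\alpha/\gamma\ge h^4$. For bounded controls, it also covers problems with no regularization at all. With quadratic tracking on an arbitrary region, adding $h^4\|u\|^2/2$ gives the optimal value up to $O(h^4)$, and hence the observed state up to $O(h^2)$. With $L^1$ tracking, Huber smoothing with $\gamma=h^{-2}$ and $\alpha=h^2$ gives the optimal value up to $O(h^2)$. Both computations take $O(n^{1+\delta})$ operations.

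### 4.2. Hard control and state constraints

For the elliptic equation, consider
$$\min_u\ \mathcal J(u):=\tfrac12\|Su-y_d\|^2+G(u)\qquad\text{s.t. }y_a\le Su\le y_b\text{ at all nodes},\tag{4.1}$$
where $G$ may contain control bounds and an $L^1$ term. Fix $\alpha>0$. Assume a uniform Slater condition: some $\hat u$ satisfies the state bounds with margin $\varsigma>0$, and $\mathcal J(\hat u)-\mathcal J(u^*)\le C$, with $\varsigma$ and $C$ independent of $h$.

**Corollary 4.2.** *Let $n^{-c}\le\varepsilon\le1$. In $O(n^{1+\delta}(1+h^{2-d/2}/\varepsilon))$ operations one can compute a control $u$ within the control bounds such that $\|u-u^*\|\le C\varepsilon$ and the state bounds are violated by at most $C\varepsilon^2$ at every node.*

*Proof.* Let $\xi$ be a multiplier for the state bounds. Evaluating the Lagrangian at $\hat u$ gives $\sum w_i|\xi_i|\le C/\varsigma$. Since $w_i\asymp h^d$, we have $\|\xi\|\le Ch^{-d/2}$.

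Let $u_\gamma$ minimize $\mathcal J+\frac\gamma2\|e\|^2$, where $e$ is the nodal violation of the state bounds. Then
$$\mathcal J(u^*)-\|\xi\|\|e\|+\tfrac\alpha2\|u_\gamma-u^*\|^2\le\mathcal J(u_\gamma)\le\mathcal J(u^*)-\tfrac\gamma2\|e\|^2.$$
It follows that $\|u_\gamma-u^*\|\le\|\xi\|/\sqrt{\alpha\gamma}$ and $\|e\|\le2\|\xi\|/\gamma$. The latter gives $\|e\|_\infty\le Ch^{-d}/\gamma$. Take $\gamma=h^{-d}\varepsilon^{-2}$ and apply Theorem 3.3. $\square$

For $\varepsilon=h^{2-d/2}$, the cost is $O(n^{1+\delta})$. This is the order of the classical finite element error estimates for state-constrained problems [3, 14]. No regularity of the multiplier and no strict complementarity is needed.

## 5. Extension: optimal control of the wave equation

Let $\Omega=(0,1)^d$, $d\ge1$, and $h=4^{-L}$. Let $\Lambda$ be the finite difference discretization of $-\Delta$ with Dirichlet conditions. Define $S$ by the leapfrog scheme
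$$y^k-2y^{k-1}+y^{k-2}+\tau^2\Lambda y^{k-1}=\tau^2u^k\quad(1\le k\le T/\tau),\qquad y^0=y^{-1}=0,$$
where $\tau^2\|\Lambda\|\le3$.

**Corollary 5.1.** *For this state equation, (1.1) can be solved to accuracy $n^{-c}$ in $O(n^{1+\delta}(1+h\sqrt{\gamma/\alpha}))$ operations.*

*Proof.* On an eigenvector of $\Lambda$ with eigenvalue $\omega^2$, the operator $S$ is a convolution in time. Its kernel is $\tau^2\sin(k\vartheta)/\sin\vartheta$, where $2\sin(\vartheta/2)=\tau\omega$. Since $\cos(\vartheta/2)\ge1/2$, the kernel is bounded by $2\tau/\omega$. Thus $\|\Lambda^{1/2}S\|\le2T$.

Let $H=4^lh$. At each time step, let $P_l$ average over the nodes in each cube $H(m+[0,1)^d)$, $m\in\mathbb Z^d$. Conditions (H1) and (H2) hold. Let $\Pi_l$ project onto the sine modes whose wave numbers are all below $1/H$, and put $S_l=P_lS\Pi_lP_l$. Then
$$S-S_l=(I-P_l)S+P_lS(I-\Pi_l)+P_lS\Pi_l(I-P_l).$$
The discrete Poincaré inequality gives $\|(I-P_l)\Lambda^{-1/2}\|\le CH$, and the same bound holds for $\Pi_l$. Since $S$ and $\Pi_l$ commute with $\Lambda$, each term has norm $O(H)$.

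The sum of a sine mode over a cube is a known multiple of its value at $Hm+\frac{H-h}2(1,\dots,1)$. So $S_l$ and $S_l^*$ can be applied by fast Fourier transforms on the coarse grid and scalar recurrences in time. This gives (H3) with $\sigma=Ch$. $\square$

## 6. Sharpness of the resolution limit

Consider the Poisson equation on the unit square with the uniform triangulation, which gives the five-point stencil. We use the following special case of (1.1), in which $\gamma=1$ and $\mathcal O$ is a set of observed nodes:
$$\min_u\ \frac{h^2}2\sum_{p\in\mathcal O}(y_p-y_{d,p})^2+\frac\alpha2\|u\|^2\qquad\text{s.t. }y=Su,\quad|u_p|\le\bar u_p.\tag{6.1}$$

Let $\mathrm{LP}(m,q)$ be the following task. We are given $M\in\{0,1\}^{m\times m}$ and $b\in\mathbb R^m$ such that $Mx=b$ has a solution in $[-1,1]^m$. We must find $x\in[-1,1]^m$ with $\|Mx-b\|_\infty\le m^{-q}$.

By binary expansion and bisection, this task captures dense linear programming with polynomially bounded data and solutions, to inverse polynomial accuracy. To our knowledge, no algorithm with cost $m^{2+o(1)}$ per instance is known, even for dense linear systems; compare [2].

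### 6.1. Embedding a linear program in the mesh

Identify the nodes with points of $\mathbb Z^2$, and write
$$U_p=h^2u_p=4y_p-\sum_{p'\sim p}y_{p'}.$$
If $y_p=U_p=0$, then the values at the four neighbors of $p$ sum to zero. We use such *equation nodes* to impose linear relations.

For $1\le i,j\le m$, place a tile with origin $i(2,6)+j(6,-2)$. In coordinates relative to this origin, suppose that $y(-1,-1)=x$ and $y(-1,1)=s$. The following equation nodes then determine further values in turn. The rows marked $*$ are present only if $M_{ij}=1$.

| Equation node | Determined node | Value |
|---|---|---|
| $(-1,0)$ | $(0,0)$ | $-x-s$ |
| $(0,1)$ | $(1,1)$ | $x$ |
| $(1,0)$ | $(1,-1)$ | $s$ |
| $(1,2)$ | $(1,3)$ | $-x$ |
| $(1,4)$ | $(1,5)$ | $x$ |
| $(2,-1)$ | $(3,-1)$ | $-s$ |
| $(2,3)^*$ | $(3,3)$ | $x$ |
| $(4,3)^*$ | $(4,2)$ | $-x$ |
| $(4,1)^*$ | $(4,0)$ | $x$ |
| $(4,-1)$ | $(5,-1)$ | $s-M_{ij}x$ |

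Call the two input nodes and the determined nodes *variable nodes*. The table assumes that $y$ vanishes at all other nodes. The node $(1,5)$ is the $x$-input of tile $(i+1,j)$, and $(5,-1)$ is the $s$-input of tile $(i,j+1)$.

The tiles have no other interaction. To see this, note that translations between tiles preserve the parities of both coordinates and the residue of $p_1+3p_2$ modulo $20$.

- Among nodes with two even coordinates, the variable nodes have residues $0,4,10$. The other neighbors of equation nodes have residues in $\{2,6,8,12,14,16,18\}$.
- Among nodes with two odd coordinates, the variable nodes have residues $0,2,4,10,12,16,18$, with only the two coincidences just noted. The other neighbors have residues $6,8,14$.

We now define the data of (6.1). Observe all nonvariable nodes, with target $0$. In row $i$, also observe the first $s$-input, with target $b_i$, and the last $s$-output, with target $0$. Require $U=0$ at the equation nodes, $|U|\le4$ at the $x$-inputs of row $1$, and $|U|\le8m$ elsewhere. The whole pattern fits into a square of side $O(m)$.

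**Lemma 6.1.** *Some admissible state attains all targets. Conversely, an admissible state that misses the targets in this square by at most $\epsilon$ yields $x\in[-1,1]^m$ with $\|Mx-b\|_\infty\le Cm^2\epsilon$.*

*Proof.* Given a solution $x$, fill tile $(i,j)$ using $x_j$ and $s=\sum_{j'\ge j}M_{ij'}x_{j'}$. All values are at most $2m$ in modulus, and no two variable nodes are adjacent. Hence all bounds on $U$ hold.

Conversely, each relation in the table holds with error $O(\epsilon)$. Let $x_j$ be the value at the $x$-input of tile $(1,j)$. The bound $|U|\le4$ gives $|x_j|\le1+\epsilon$. The copies of $x_j$ in column $j$ agree up to $O(m\epsilon)$. Summing along row $i$ gives $b_i-\sum_jM_{ij}x_j=O(m^2\epsilon)$. Finally, project $x$ onto $[-1,1]^m$. $\square$

### 6.2. The threshold

**Theorem 6.2.** *Fix $\eta>0$. Suppose that, for all $c,\delta>0$, problem (6.1) with $\alpha=h^{4+\eta}$ can be solved to accuracy $n^{-c}$ in $O(n^{1+\delta})$ operations. Then for all $q,\delta>0$ there is a $k$ such that any $m^k$ instances of $\mathrm{LP}(m,q)$ can be solved in $O(m^{2+\delta})$ operations per instance. If the supposition holds for every $\eta$, one can take $k=0$.*

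*Proof.* Place the $m^k$ patterns in disjoint squares of a mesh with $n\asymp h^{-2}\asymp m^{k+2}$ nodes. Up to the factor $h^2/2$, the objective of (6.1) is
$$\sum_{p\in\mathcal O}(y_p-y_{d,p})^2+h^\eta\sum_pU_p^2.$$
By Lemma 6.1, its minimum is at most $Ch^\eta m^{k+4}$. A sufficiently accurate solution satisfies the same bound.

Take $\epsilon=m^{-q-2}/C$. At most $Ch^\eta m^{k+2q+8}$ squares contain a target that is missed by more than $\epsilon$. All other instances are solved by Lemma 6.1.

Since $h^\eta\le Cm^{-\eta(k+2)/2}$, for large $k$ the unsolved fraction is $O(m^{-2})$. We solve these instances by a classical interior point method, in $\tilde O(m^{3.5})$ operations each [16]. Applying the supposition with $\delta/(k+2)$ in place of $\delta$ proves the first claim. For $k=0$ and sufficiently large $\eta$, no instance remains unsolved once $m$ is large. $\square$

For $\eta=0$, the supposition is true by Theorem 3.3 and Lemma 4.1.

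## 7. Conclusions and perspectives

The step sizes of the primal-dual method can be enlarged until they are limited only by the resolution of the mesh. Combined with local surrogates for the nonsmooth terms, this solves problems with both control and state constraints in almost linear time, provided that the mesh resolves the regularization. For the Poisson equation, any polynomial improvement of this range would give almost linear algorithms for batches of dense linear programs. The upper bound is unconditional, while its sharpness rests on the hardness of that task.

The results are asymptotic and concern real arithmetic. The constants grow rapidly as $\delta\to0$, and we have not implemented the method. It would be useful to know whether two or three levels with surrogates of low degree already pay off in practice. Other open questions are whether $n^\delta$ can be replaced by a polylogarithmic factor, and whether total variation terms or nonlinear state equations can be included.
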